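# The Number of Goods Bounds Total Market Power in Gross Substitutes Markets

Claude

*Autonomous unpublished manuscript*

In this paper we study how many traders in an exchange market with $m$ goods can profit from not taking prices as given. Fix an equilibrium with positive prices. The *markup* of a trader is the largest value she can gain by dictating all prices, relative to the value of her sales. If every trader is linear or has weak gross substitutes demand, we show that the markups sum to at most $2(m-1)^2$, whatever the number and sizes of the traders. If every trader is linear or has homothetic gross substitutes demand, then for $0<\eta\le1$ at most $(m-1)(1+3\eta)/(2\eta)$ traders have markup $\eta$ or more. This is sharp for $\eta=1$ and as $\eta\to0$. We also let traders with arbitrary nondecreasing concave utilities report linear or homothetic gross substitutes demands to the Walrasian mechanism. At every pure Nash equilibrium in which trade connects the goods, the fractions of wealth that they waste relative to price taking sum to at most $7(m-1)$. The main tool is an electrical network built from the equilibrium trades.

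Key words: Market Equilibrium, Price Taking, Auction Algorithm, Effective Resistance

MSC2020 Subject Classification: Primary: 91B50; Secondary: 91B26, 05C50

## 1. Introduction

In this paper we study the incentives of traders in the Walrasian model. A market has $n$ traders and $m$ divisible goods. Each trader sells her endowment at the announced prices and buys the bundle she likes best. In an equilibrium these demands clear the market.

Garg and Kapoor [10] showed that for linear utilities an approximate equilibrium is found by a decentralized ascending auction. The method was extended to separable gross substitutes utilities in [11] and to general gross substitutes demands in [9]. All these auctions assume that bids are sincere. Their ancestor, the assignment auction of Demange et al. [6], computes an outcome that no buyer can improve by misreporting. No such property is available in exchange markets, by a theorem of Hurwicz [12]. The natural question is how far sincere bidding, and price taking in general, is justified in a given finite market.

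The classical answer is a limit theorem. Roberts and Postlewaite [19] showed that the gain from manipulation vanishes when a market is replicated, or converges to one at which the equilibrium correspondence is continuous. Jackson and Manelli [13] obtained approximately competitive behavior under a regularity condition. Other approaches use uncertainty about the other traders or about the supply [1, 3, 5]. Nguyen [16] has recently related the gain from misreporting in assignment markets to the capacities of the objects. Worst-case bounds concern one trader at a time. In the Fisher model with gross substitutes a buyer can at most double her utility [4]. In exchange markets Polak [17] showed that the ratio is unbounded without restrictions, and is at most $m$ in a restricted Cobb-Douglas setting.

We bound the market power of all traders together. We fix an equilibrium with positive prices and allow one trader at a time to dictate the prices. Her markup is the value she can gain in this way, divided by the value of her sales. We prove the following.

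- If all traders are linear or have weak gross substitutes demand, the markups sum to at most $2(m-1)^2$ (Theorem 4.2). This is tight within a factor of two.
- If all traders are linear or have homothetic gross substitutes demand, at most $(m-1)(1+3\eta)/(2\eta)$ of them have markup at least $\eta$, for $0<\eta\le1$ (Theorem 4.1). The leading constant is optimal. If the separable utilities of [11] are also allowed, the same count holds for markup $2\eta$. For linear markets the bound extends to sufficiently accurate outcomes of the auction of [10] (Theorem 5.1).
- For linear or homothetic gross substitutes traders whose trades connect the goods, the relative price changes caused by single departures sum to less than $9(m-1)$ (Theorem 6.1).
- Suppose that true utilities are arbitrary nondecreasing concave functions, and that reports are linear or homothetic gross substitutes demands. At every pure Nash equilibrium of the Walrasian mechanism whose trades connect the goods, all but $7(m-1)/\eta$ traders are price takers up to a fraction $\eta$ of their own wealth (Theorem 7.1).

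In comparison with the limit theorems, these bounds use no replication, prior or differentiability, and place no restriction on the sizes of traders or on price ratios. Some condition on substitution is needed: with Leontief utilities and two goods, arbitrarily many traders can each gain a constant factor.

The results closest to Theorem 7.1 concern trading-post games with money [18]. There Koutsougeras [14] showed that the proportion of traders who are far from price taking tends to zero, whatever their characteristics. In those games each price is set at its own post, so a trader's power is measured by her share of that post. In the Walrasian model a change in one price changes incomes and spreads to all other prices.

We therefore need a new notion of market share. We regard the goods as nodes and the money flowing between them as conductances. The share of a trader is her flow weighted by effective resistance. Such quantities are familiar from graph sparsification [20], and by Foster's identity [8] they sum to at most $m-1$. Our main work is to show that they control the nonlinear response of the market to arbitrary deviations. This amounts to a quantitative form of the inequality $P^*\cdot Z(P)\ge0$ of Arrow et al. [2], where $P^*$ is an equilibrium price vector and $Z$ is the excess demand.

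Section 2 gives the model and Section 3 the network. Section 4 bounds the markups and Section 5 treats the auction. Sections 6 and 7 deal with price impact and Nash equilibria. Section 8 gives lower bounds, and Section 9 concludes.

## 2. Market Model

There are $m\ge2$ goods. Trader $i$ has a nonzero endowment $a_i\in\mathbb R^m_+$. At each price vector $Q>0$ she has a nonempty demand set $D_i(Q)\subset\mathbb R_+^m$. This set is unchanged when $Q$ is scaled, and $Q\cdot x=Q\cdot a_i$ for all $x\in D_i(Q)$. We use four classes of traders.

**Linear.** The trader maximizes $u_i(x)=\sum_j v_{ij}x_j$, where $v_i\ge0$ and $v_i\neq0$.

**Gross substitutes.** The demand is a single bundle $x_i(Q)$, and $x_{ij}(Q)\le x_{ij}(Q')$ whenever $Q\le Q'$ and $q_j=q'_j$.

**Homothetic** (short for homothetic gross substitutes). The trader spends a fraction $\beta_{ij}(Q)$ of her income on good $j$. The function $\beta_{ij}$ is continuous and is nondecreasing in $q_l$ for $l\ne j$. This includes Cobb-Douglas utilities, for which $\beta_{ij}$ is constant, and CES utilities with elasticity at least one.

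**Separable.** The trader maximizes $\sum_j u_{ij}(x_j)$. The $u_{ij}$ are continuous, concave, nondecreasing and not all constant. They are differentiable on $(0,\infty)$, and $\xi u'_{ij}(\xi)$ is nondecreasing in $\xi$.

An *equilibrium* is a pair $(X,P)$ with $P>0$, $x_i\in D_i(P)$ for all $i$, and $\sum_i x_i=\sum_i a_i$. We fix an equilibrium and choose the units of the goods so that $P=(1,\dots,1)$. This preserves the four classes.

For a vector $x$ and a set $S$ of goods, write $x(S)=\sum_{j\in S}x_j$. The *value* of a bundle $x$ is $|x|=\sum_jx_j$. Define the wealth, net sales and total sales of trader $i$ as

$$b_i=|a_i|=|x_i|,\qquad d_i=a_i-x_i,\qquad t_i=\sum_j\max(d_{ij},0).$$

Note that $\sum_i d_i=0$ and $t_i\le b_i$.

A bundle $y\ge0$ is *attainable* by trader $k$ if there are prices $Q>0$ and bundles $x'_i\in D_i(Q)$, $i\ne k$, with

$$y+\sum_{i\ne k}x'_i\le\sum_i a_i. \tag{1}$$

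This covers every manipulation that ends at positive prices with the others holding their demands. Examples are a false report, a hidden endowment and false identities. Define the *gain* and the *markup* of trader $k$ as

$$g_k=\sup\{|y|-b_k: y\text{ attainable}\},\qquad \gamma_k=g_k/t_k.$$

When $t_k=0$ the proofs below give $g_k=0$, and we set $\gamma_k=0$.

Thus no manipulation is better for trader $k$ than taking the prices $P$ with wealth $(1+\gamma_k)b_k$. In particular, a linear trader cannot multiply her utility by more than $1+\gamma_k$.

## 3. An Electrical Network Formulation

Define the flow of trader $i$ from good $j$ to good $l$ as

$$f_i(j,l)=a_{ij}x_{il}/b_i.$$

Let $\chi_j$ be the $j$th unit vector. Then

$$\sum_{j,l}f_i(j,l)=b_i,\qquad \sum_{j,l}f_i(j,l)(\chi_j-\chi_l)=d_i. \tag{2}$$

The *trade network* joins $j$ and $l$ by a conductance $f_i(j,l)$ for every $i,j,l$. Its Laplacian is $L=\sum_iL_i$, where

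$$L_i=\sum_{j,l}f_i(j,l)(\chi_j-\chi_l)(\chi_j-\chi_l)^T.$$

Let $L^+$ be the pseudoinverse of $L$. The *share* of trader $i$ is $s_i=\operatorname{tr}(L_iL^+)\ge0$. It can be computed from the endowments and the equilibrium, with no knowledge of the utilities. We have

$$\sum_i s_i=\operatorname{rank}L\le m-1. \tag{3}$$

When a trader $k$ is singled out, we write $F=\sum_{i\ne k}f_i$ and $L_{-k}=L-L_k$. For goods $j,l$ in one component of the network without $k$, their effective resistance is

$$R(j,l)=(\chi_j-\chi_l)^TL_{-k}^+(\chi_j-\chi_l).$$

We use two standard facts [7]. The first is that for every vector $\phi$,

$$(\phi_j-\phi_l)^2\le R(j,l)\,\phi^TL_{-k}\phi. \tag{4}$$

The second is the maximum principle: within any component, the entries of $L_{-k}^+(\chi_j-\chi_l)$ differ by at most $R(j,l)$.

LEMMA 3.1 *If $s_k<1$, then removing trader $k$ does not change the components of the network, and*

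$$w_k:=\sum_{j,l}f_k(j,l)R(j,l)\le\frac{s_k}{1-s_k}.$$

PROOF. On the range of $L$, the matrix $L^{-1/2}L_kL^{-1/2}$ is positive semidefinite and has trace $s_k$. Hence $L_k\preceq s_kL$, and so $(1-s_k)L\preceq L_{-k}\preceq L$. The two Laplacians therefore have the same kernel, and $L_{-k}^+\preceq L^+/(1-s_k)$. Since $w_k=\operatorname{tr}(L_kL_{-k}^+)$, the bound follows. □

We now relate the flows to the demands at other prices $Q>0$. Let $x'_i\in D_i(Q)$. A *level set* is a nonempty proper set $S$ of goods with $\max_{j\notin S}q_j<\min_{j\in S}q_j$. The closed interval between these two numbers is its *gap*. The net revenue of trader $i$ from $S$ is

$$r_i(S)=\sum_{j\in S}q_j(a_{ij}-x'_{ij}).$$

A pair $(j,l)$ *crosses* $S$ if exactly one of $j,l$ is in $S$.

LEMMA 3.2 *Let $S$ be a level set and let $\tau$ lie in its gap. For a gross substitutes trader,*

$$r_i(S)\ge\tau d_i(S). \tag{5}$$

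*For a linear or homothetic trader,*

$$\sum_{j\in S}q_jx'_{ij}\le (Q\cdot a_i)\,x_i(S)/b_i, \tag{6}$$

$$r_i(S)\ge\tau d_i(S)+\sum_{(j,l)\text{ crossing }S}f_i(j,l)\,|q_j-\tau|. \tag{7}$$

PROOF. Let $Q'$ equal $Q$ on $S$ and $\tau$ outside $S$. Then $Q'\ge Q$, with equality on $S$. Also $Q'\ge\tau P$, with equality outside $S$.

For a gross substitutes trader this gives $x_{ij}(Q')\ge x'_{ij}$ on $S$ and $x_{ij}(Q')\ge x_{ij}$ outside $S$. The entries of $d_i$ sum to zero, so

$$0=Q'\cdot(a_i-x_i(Q'))\le r_i(S)-\tau d_i(S).$$

For a homothetic trader the same two comparisons give

$$\sum_{j\in S}\beta_{ij}(Q)\le\sum_{j\in S}\beta_{ij}(Q')=1-\sum_{j\notin S}\beta_{ij}(Q')\le1-\sum_{j\notin S}\beta_{ij}(P),$$

which is (6).

For a linear trader, (6) is trivial if $x_i(S)=b_i$. Otherwise she buys some $l\notin S$ at $P$, so $v_{il}=\max_jv_{ij}$. Then $v_{il}/q_l>v_{ij}/q_j$ for all $j\in S$, and the left side of (6) is zero.

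Finally, (6) gives

$$r_i(S)\ge\sum_{j\in S,\,l\notin S}q_jf_i(j,l)-\sum_{j\notin S,\,l\in S}q_jf_i(j,l).$$

Writing $q_j=\tau+(q_j-\tau)$ and using (2), we obtain (7). □

LEMMA 3.3 *The inequality*

$$|x'_i|-b_i\ge\kappa\sum_{j,l}f_i(j,l)\left((q_j/q_l)^{1/\kappa}-1\right) \tag{8}$$

*holds with $\kappa=1$ for linear and homothetic traders. It holds with $\kappa=2$ for these and for separable traders.*

PROOF. We drop the index $i$. Consider a linear or homothetic trader. By (6), for every $\tau>0$ her spending on $T_\tau=\{l:q_l\le\tau\}$ is at least $(Q\cdot a)x(T_\tau)/b$. Multiply by $\tau^{-2}$ and integrate over $\tau>0$. The result is

$$|x'|\ge\frac{Q\cdot a}{b}\sum_l\frac{x_l}{q_l}=\sum_{j,l}f(j,l)\frac{q_j}{q_l}.$$

This is the case $\kappa=1$. The case $\kappa=2$ follows since $\lambda-1\ge2(\sqrt\lambda-1)$.

Now consider a separable trader. Let $\nu,\nu'>0$ be the multipliers of her budget constraints at $P$ and $Q$, and put $c=\nu/\nu'$. We claim that

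$$(q_jx'_j-cx_j)(1/q_j-1/c)\ge0\quad\text{for all }j.$$

Suppose $q_j<c$. The claim is trivial if $x_j=0$. Otherwise $u'_j(x'_j)\le\nu'q_j<\nu=u'_j(x_j)$, so $x'_j>x_j$. Hence $\nu'q_jx'_j=x'_ju'_j(x'_j)\ge x_ju'_j(x_j)=\nu x_j$, as required. The case $q_j>c$ is symmetric.

Summing the claim over $j$ and using $Q\cdot x'=Q\cdot a$, we get

$$|x'|-b\ge\frac{Q\cdot a}{c}+c\sum_l\frac{x_l}{q_l}-2b=\sum_{j,l}f(j,l)\left(\frac{q_j}{c}+\frac{c}{q_l}-2\right).$$

The inequality of arithmetic and geometric means completes the proof. □

## 4. Bounding the Markups

By (1), every attainable bundle satisfies

$$|y|-b_k\le\sum_{i\ne k}\left(b_i-|x'_i|\right). \tag{9}$$

We bound the right side in two cases.

### 4.1 Case 1: Linear, homothetic and separable traders

The flows of all traders form a circulation, and removing trader $k$ unbalances it. We restore the balance with an electrical current through the other traders. The energy of this current bounds the gain.

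LEMMA 4.1 *If $s_k\le1/2$, then for every $z\in\mathbb R^m$,*

$$\sum_{j,l}F(j,l)\left(1-e^{z_j-z_l}\right)\le\frac{t_ks_k}{2-3s_k}.$$

*If $t_k=0$, the left side is at most zero, whatever $s_k$ is.*

PROOF. Write $\Delta_{jl}=z_j-z_l$. By (2),

$$\sum_{j,l} F(j,l)\Delta_{jl}=-z\cdot d_k.$$

If $t_k=0$ then $d_k=0$, and the second statement follows from $1-e^\Delta\le-\Delta$.

Let $s_k\le1/2$, so that $w_k\le1$ by Lemma 3.1. Define

$$\psi=L_{-k}^+d_k=\sum_{j,l}f_k(j,l)L_{-k}^+(\chi_j-\chi_l),\qquad\theta_{jl}=\psi_j-\psi_l.$$

By the maximum principle, $|\theta_{jl}|\le w_k$ whenever $j$ and $l$ are in the same component. The vector $d_k$ sums to zero on every component. Hence $L_{-k}\psi=d_k$, and

$$\sum_{j,l}F(j,l)\theta_{jl}^2=\psi\cdot d_k\le t_kw_k. \tag{10}$$

Moreover $\sum F(j,l)\theta_{jl}\Delta_{jl}=z^TL_{-k}\psi=z\cdot d_k$. Therefore

$$\sum_{j,l}F(j,l)(1+\theta_{jl})\Delta_{jl}=0. \tag{11}$$

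For $|\theta|\le w_k$ and every real $\Delta$ we have

$$1-e^\Delta+(1+\theta)\Delta\le(1+\theta)\ln(1+\theta)-\theta\le\frac{\theta^2}{2-w_k}, \tag{12}$$

with $0\ln0=0$. The first inequality is obtained by maximizing over $\Delta$. For $\theta\ge0$ the middle term is at most $\theta^2/2$. For $\theta<0$ it is at most $\theta^2/(2+\theta)$, because $\ln(1+\theta)\le2\theta/(2+\theta)$.

Multiply (12) by $F(j,l)$ and sum. By (10) and (11), the left side in the lemma is at most $t_kw_k/(2-w_k)$. Now apply Lemma 3.1. □

THEOREM 4.1 *Let $\kappa=1$ if every trader is linear or homothetic, and let $\kappa=2$ if separable traders are also allowed. If $s_k\le1/2$, then*

$$\gamma_k\le\frac{\kappa s_k}{2-3s_k}. \tag{13}$$

*Further, with $\bar\gamma_k=\min(\gamma_k/\kappa,1)$,*

$$\sum_{k=1}^n\frac{\bar\gamma_k}{1+3\bar\gamma_k}\le\frac{m-1}{2}. \tag{14}$$

*In particular, for $0<\eta\le1$, at most $(m-1)(1+3\eta)/(2\eta)$ traders have $\gamma_k\ge\kappa\eta$.*

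PROOF. Combine (8) and (9), and apply Lemma 4.1 with $z_j=(\ln q_j)/\kappa$. This gives (13).

If $s_k\le1/2$, then (13) implies $s_k\ge2\bar\gamma_k/(1+3\bar\gamma_k)$. The same inequality holds if $s_k>1/2$, since its right side is at most $1/2$. Summing over $k$ and using (3) gives (14). □

The proof uses nothing about $f_k$ except nonnegativity and (2). It therefore applies to a cartel $K$, with flow $\sum_{i\in K}f_i$ and share $\sum_{i\in K}s_i$. So (13) bounds the markup of a cartel on its net sales, and (14) holds for every family of disjoint cartels.

### 4.2 Case 2: General gross substitutes

Here only (5) is available, and we treat the level sets separately. Define

$$\sigma_k=\max\Big\{|\phi\cdot d_k|:\ \phi\in\mathbb R^m,\ \sum_i|\phi\cdot d_i|\le1\Big\}.$$

The following bound is standard (see e.g. [15]).

LEMMA 4.2 $\sum_k\sigma_k\le m-1$.

PROOF. The vectors $(\phi\cdot d_1,\dots,\phi\cdot d_n)$ form a space of dimension at most $m-1$. In this space choose a basis $z^1,z^2,\dots$ of vectors of unit $\ell_1$ norm whose determinant is largest in absolute value. By Cramer's rule, every vector of norm at most one has coefficients in $[-1,1]$. Hence $\sigma_k\le\sum_h|z^h_k|$. Sum over $k$. □

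THEOREM 4.2 *If every trader is linear or gross substitutes, then $\gamma_k\le m-1$ for all $k$, and*

$$\sum_{k=1}^n\gamma_k\le2(m-1)^2.$$

PROOF. Let $\pi_1>\pi_2>\cdots$ be the distinct entries of $Q$. There are at most $m-1$ level sets $S_h=\{j:q_j\ge\pi_h\}$. Since $Q\cdot(a_i-x'_i)=0$, summation by parts gives

$$b_i-|x'_i|=-\sum_h r_i(S_h)\left(\frac1{\pi_{h+1}}-\frac1{\pi_h}\right).$$

Fix $h$, and put $S=S_h$ and $\lambda=\pi_h/\pi_{h+1}$. Let

$$A=\sum_{i\ne k}\max(d_i(S),0),\qquad B=\sum_{i\ne k}\max(-d_i(S),0),$$

so that $B-A=d_k(S)$. Inequality (5) holds for linear traders too, by (7). Apply it with $\tau=\pi_h$ if $d_i(S)\ge0$, and with $\tau=\pi_{h+1}$ otherwise. The contribution of $S$ to the right side of (9) is then at most

$$B(1-1/\lambda)-A(\lambda-1).$$

If $d_k(S)\le0$ this is nonpositive. Otherwise it is at most

$$(\sqrt B-\sqrt A)^2\le d_k(S)^2/B.$$

In this case $2B=\sum_i|d_i(S)|$, so $d_k(S)/B\le\min(1,2\sigma_k)$. Also $d_k(S)\le t_k$. Adding over the level sets, we get

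$$g_k\le(m-1)\,t_k\min(1,2\sigma_k).$$

The theorem follows from Lemma 4.2. □

## 5. Sincere Bidding in the Auction

An auction stops at an approximate equilibrium. We now allow for this in a market with linear traders. Let $W=\sum_ib_i$, and let

$$V_i(Q)=(Q\cdot a_i)\max_j v_{ij}/q_j$$

be the largest utility that trader $i$ can afford at $Q$.

An *outcome* consists of prices $Q>0$ and bundles $x'_i\ge0$ with $\sum_ix'_i\le\sum_ia_i$. It is *$\epsilon$-accurate* for trader $i$ if $u_i(x'_i)\ge(1-\epsilon)V_i(Q)$. Under sincere bidding the auction of [10] computes a $(1+\epsilon/2)$-approximate equilibrium in the sense of that paper. Each trader then spends at least $1-\epsilon/2$ of her income, on goods whose utility per unit of money is within a factor $1+\epsilon/2$ of the best. So this outcome is $\epsilon$-accurate for everybody.

THEOREM 5.1 *Let all traders be linear and let $0<\eta\le1$. All but at most $(m-1)(1+3\eta)/(2\eta)$ traders $k$ have the following property. Suppose $\epsilon\le\eta^2b_k/(50W)$. If one outcome is $\epsilon$-accurate for everybody, and another is $\epsilon$-accurate for everybody except possibly $k$, then the utility of $k$ in the second is at most $1+2\eta$ times her utility in the first.*

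PROOF. Exclude the traders with $s_k>2\eta/(1+3\eta)$. By (3) there are at most the stated number. For any other trader, $s_k\le1/2$ and the bound of Lemma 4.1 is at most $\eta b_k$.

Scale the utilities so that $\max_jv_{ij}=1$. Then $u_i(x)\le|x|$, and $v_{il}=1$ whenever $x_{il}>0$. Hence

$$V_i(Q)\ge\sum_{j,l}f_i(j,l)e^{\Delta_{jl}},\qquad\text{where }\Delta_{jl}=\ln(q_j/q_l).$$

In the second outcome the utility of $k$ is therefore at most

$$W-(1-\epsilon)\sum_{j,l}F(j,l)e^{\Delta_{jl}}\le W-(1-\epsilon)(W-b_k-\eta b_k)\le(1+1.02\eta)b_k.$$

In the first outcome, $W\ge(1-\epsilon)\sum_{i,j,l}f_i(j,l)e^{\Delta_{jl}}$. Also $\sum_{i,j,l}f_i(j,l)\Delta_{jl}=0$ by (2). So

$$\sum_{i,j,l}f_i(j,l)\left(e^{\Delta_{jl}}-1-\Delta_{jl}\right)\le\frac{\epsilon W}{1-\epsilon}\le\frac{\eta^2b_k}{49}.$$

All terms are nonnegative. Put $\mu=\sum_{j,l}f_k(j,l)\Delta_{jl}/b_k$. Jensen's inequality gives $e^\mu-1-\mu\le\eta^2/49$. For $\mu<0$ we have $e^\mu-1-\mu\ge(1-e^\mu)^2/2$, so in all cases $e^\mu\ge1-0.21\eta$. By Jensen's inequality again, the utility of $k$ is at least

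$$(1-\epsilon)b_ke^\mu\ge(1-0.23\eta)b_k.$$

The ratio of the two bounds is at most $1+2\eta$. □

The exceptional traders are determined by the equilibrium alone. They do not depend on the order of the bids.

## 6. Bounding the Price Impact

In this section all traders are linear or homothetic, and the trade network is connected.

LEMMA 6.1 *The equilibrium prices are unique up to scaling.*

PROOF. Suppose $Q$ is an equilibrium price vector with a level set $S$. Take $\tau$ in the interior of its gap and sum (7) over all traders. The left side is zero. The right side is positive, because some flow crosses $S$. This is a contradiction. □

Fix a trader $k$ with $s_k<1$ and prices $Q$. By Lemma 3.1 the network without $k$ is connected. Call $\tau$ a *level* if it lies between $\min_jq_j$ and $\max_jq_j$ and is not an entry of $Q$. For a level $\tau$ put $S_\tau=\{j:q_j>\tau\}$ and

$$h(\tau)=\sum_{(j,l)\text{ crossing }S_\tau}F(j,l)\,|q_j-\tau|>0.$$

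Summing (7) over $i\ne k$ gives

$$h(\tau)\le\tau d_k(S_\tau)+\sum_{i\ne k}r_i(S_\tau). \tag{15}$$

We write $\operatorname{len}(A)$ for the Lebesgue measure of a set $A$.

LEMMA 6.2 *Let $A$ be a measurable set of levels between $q_j$ and $q_l$. If $h\le H$ on $A$, where $H\ge0$, then $\operatorname{len}(A)\le2H\,R(j,l)$.*

PROOF. For each good $g$ put $\phi_g=\operatorname{len}(A\cap(0,q_g))$. Let $J$ be the interval between $q_g$ and $q_{g'}$. Then $A\cap J$ has length $|\phi_g-\phi_{g'}|$ and lies on one side of $q_g$. Hence

$$\int_{A\cap J}|q_g-\tau|\,d\tau\ge(\phi_g-\phi_{g'})^2/2.$$

Multiplying by $F(g,g')$ and summing, we get $\phi^TL_{-k}\phi\le2\int_Ah\le2H\operatorname{len}(A)$. Since $|\phi_j-\phi_l|=\operatorname{len}(A)$, the lemma follows from (4). □

Define the *price impact* $I_k$ as the supremum of

$$1-\frac{\min_j q_j/p_j}{\max_j q_j/p_j}$$

over the equilibrium prices $Q$ of the market from which trader $k$ and her endowment have been removed. Set $I_k=0$ if that market has no equilibrium.

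THEOREM 6.1 *If every trader is linear or homothetic and the trade network is connected, then $I_k\le(1+e^2)s_k$ for all $k$. Hence $\sum_kI_k<9(m-1)$.*

PROOF. We may assume $s_k<1/(1+e^2)$. By Lemma 3.1 it then suffices to show $I_k\le e^2w_k$.

Let $Q$ be an equilibrium without $k$, scaled so that $\max_jq_j=1$. Put

$$\alpha(\tau)=a_k(S_\tau)/b_k,\qquad\alpha'(\tau)=1-x_k(S_\tau)/b_k.$$

The sum in (15) vanishes because the market clears. Hence, for every level,

$$0<h(\tau)\le d_k(S_\tau)=b_k(\alpha(\tau)+\alpha'(\tau)-1)\le b_k\,\alpha(\tau)\alpha'(\tau).$$

Divide $(0,1)$ into intervals of lengths $a_{kj}/b_k$, in order of decreasing $q_j$. Let $j(\xi)$ be the good whose interval contains $\xi$. Define $l(\xi')$ in the same way from the lengths $x_{kl}/b_k$, in order of increasing $q_l$. Then

$$w_k=b_k\int_0^1\!\!\int_0^1R(j(\xi),l(\xi'))\,d\xi\,d\xi'.$$

Let $A(\xi,\xi')$ be the set of levels $\tau$ with

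$$\xi<\alpha(\tau),\qquad\xi'<\alpha'(\tau),\qquad\alpha(\tau)\alpha'(\tau)\le e^2\xi\xi'.$$

The first two conditions place $\tau$ between $q_{l(\xi')}$ and $q_{j(\xi)}$. The third gives $h(\tau)\le e^2b_k\xi\xi'$. By Lemma 6.2,

$$w_k\ge\frac1{2e^2}\int_0^1\!\!\int_0^1\frac{\operatorname{len}(A(\xi,\xi'))}{\xi\xi'}\,d\xi\,d\xi'.$$

Fix a level $\tau$ and use the coordinates $\ln(\alpha(\tau)/\xi)$ and $\ln(\alpha'(\tau)/\xi')$. The pairs with $\tau\in A(\xi,\xi')$ form a triangle of area $2$. So the double integral equals $2(1-\min_jq_j)$, as required. □

## 7. Nash Equilibria of the Walrasian Mechanism

We now let all traders act strategically. Trader $i$ has a true utility $U_i$, which may be any nondecreasing concave function on $\mathbb R_+^m$. Endowments are known. Each trader may report any linear or homothetic demand. The mechanism selects an equilibrium of the reported market by an arbitrary rule. If there is none, no trade takes place.

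Consider a pure Nash equilibrium of this game at which the mechanism selects $(X,P)$. We normalize $P$ and define the network and shares from the reported market as before. The *regret* $\rho_k$ is the least $\rho\in[0,1]$ such that

$$U_k(z)>U_k(x_k)\ \Rightarrow\ |z|\ge(1-\rho)b_k.$$

It is the fraction of her wealth that trader $k$ wastes in comparison with a price taker.

LEMMA 7.1 *If the trade network is connected and $s_k\le1/7$, then $\rho_k\le2s_k/(1-5s_k)$.*

PROOF. By Lemma 3.1, $w_k\le1/6$ and $\eta:=2w_k/(1-4w_k)\le2s_k/(1-5s_k)$. Suppose that $U_k(z)>U_k(x_k)$ and $|z|<(1-\eta)b_k$. Increasing $z$ slightly, we may assume $z>0$. We construct a profitable deviation.

Fix a small $\delta>0$. For $Q\in[1,2]^m$ define

$$y(Q)=(1-\delta)x_k+\mu(Q)z,\qquad\mu(Q)=\frac{\delta\,Q\cdot x_k+Q\cdot d_k}{Q\cdot z}.$$

Then $Q\cdot y(Q)=Q\cdot a_k$. Consider the excess demands

$$Z=y(Q)+\sum_{i\ne k}x'_i-\sum_ia_i,\qquad x'_i\in D_i(Q).$$

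They satisfy $Q\cdot Z=0$, and they form a bounded, convex-valued correspondence with closed graph. By Kakutani's theorem there is a pair $Q,Z$ such that $Q$ maximizes $Q\cdot Z$ over $[1,2]^m$. Thus $Z_j>0$ implies $q_j=2$, and $Z_j<0$ implies $q_j=1$. Write $y=y(Q)$ and $\mu=\mu(Q)$.

We first show that $Q$ is nearly constant. Put

$$M=\sum_{j,l}f_k(j,l)|q_j-q_l|,\qquad H=2M+\delta\,Q\cdot x_k.$$

By (2), $|Q\cdot d_k|\le M$. Let $\tau$ be a level and $S=S_\tau$. Since $Z_j\ge0$ on $S$, we have $\sum_{i\ne k}r_i(S)\le\sum_{j\in S}q_j(y_j-a_{kj})$. So (15) gives

$$h(\tau)\le-\sum_j\max(q_j-\tau,0)\,d_{kj}+\sum_{j\in S}q_j(y_j-x_{kj}).$$

The first term is at most $M$, by (2). The second is at most $\max(\mu,0)\,Q\cdot z\le\delta\,Q\cdot x_k+M$. Hence $h\le H$ at all levels, and Lemma 6.2 gives

$$|q_j-q_l|\le2H\,R(j,l)\quad\text{for all }j,l. \tag{16}$$

Multiplying by $f_k(j,l)$ and summing gives $M\le2w_kH$. Therefore

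$$H\le\frac{\delta\,Q\cdot x_k}{1-4w_k},\qquad M\le\eta\,\delta\,Q\cdot x_k.$$

By (16), $\max_jq_j-\min_jq_j\to0$ as $\delta\to0$.

For small $\delta$ the prices $1$ and $2$ cannot both occur. So $Z$ does not have entries of both signs, and $Q\cdot Z=0$ forces $Z=0$. Further,

$$\frac\mu\delta\ge(1-\eta)\frac{Q\cdot x_k}{Q\cdot z},$$

and the right side tends to $(1-\eta)b_k/|z|>1$. For small $\delta$ we thus have $y\ge(1-\delta)x_k+\delta z>0$. By monotonicity and concavity, $U_k(y)>U_k(x_k)$.

Let trader $k$ report the Cobb-Douglas demand with spending fractions $q_jy_j/(Q\cdot a_k)$. The new reported market has an equilibrium at $Q$ in which she receives $y$. Its trade network is connected, because she owns some good and buys every good. By Lemma 6.1 the mechanism must select $Q$, up to scaling. So she receives $y$, which contradicts the Nash property. □

THEOREM 7.1 *Let the true utilities be nondecreasing and concave, and let the admissible reports be the linear and homothetic demands. At every pure Nash equilibrium at which the mechanism selects an equilibrium with a connected trade network,*

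$$\sum_{k=1}^n\rho_k\le7(m-1).$$

PROOF. If $s_k\le1/7$, Lemma 7.1 gives $\rho_k\le7s_k$. Otherwise $\rho_k\le1<7s_k$. Now use (3). □

It follows that any allocation which all traders strictly prefer has value at least $\sum_k b_k-7(m-1)\max_kb_k$.

The theorem does not assert that a connected Nash equilibrium exists. Connectivity cannot be dropped. If each trader owns one good and reports that she values only that good, then no trade is a Nash equilibrium, whatever the true utilities are.

## 8. Lower Bounds

**A chain.** For each $j<m$ take $N$ *forward* traders, who own one unit of good $j$ and want only good $j+1$. Take also $N$ *backward* traders with the roles reversed. Unit prices form an equilibrium.

Let a forward trader on link $j$ set the price $\lambda$ for goods $1,\dots,j$ and the price $1$ for the rest. She is left with $N-N/\lambda$ units of good $j$ and $N-(N-1)\lambda$ units of good $j+1$. Take $\lambda=\sqrt{N/(N-1)}$, or let $\lambda\to\infty$ if $N=1$. This gives

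$$\gamma_k\ge(\sqrt N-\sqrt{N-1})^2>\frac1{4N}.$$

The same holds for backward traders. So (14), with $\kappa=1$, is an equality for $N=1$ and is asymptotically tight as $N\to\infty$. For $\eta=1/(4N)$ there are $(m-1)/(2\eta)$ traders with markup above $\eta$.

Now let the forward traders value both of their goods equally. All the demands used above remain optimal, and the gain of each forward trader becomes a gain in utility. So for utility gains the leading constant is tight within a factor of two.

For $N\ge2$, the departure of one trader changes the price ratio on her link by the factor $N/(N-1)$. Hence $\sum_kI_k=2(m-1)$, and Theorem 6.1 is tight up to its constant.

**A strategic chain.** In the chain with $N\ge2$, give each trader $A>1$ units of her good. Let her value it at $c=1-1/N$ per unit, and value the other good on her link at $1$. Let everybody report the Cobb-Douglas demand that spends a fraction $1/A$ on that other good and the rest on her own. Prices are then equal, and each trader has utility $c(A-1)+1$.

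To bound the deviations of a forward trader on link $j$, weight goods $1,\dots,j$ by $c$ and the rest by $1$. At any prices, the traders on each other link have nonnegative total weighted excess demand. With $\lambda=q_j/q_{j+1}$, her utility is therefore at most

$$cA+(N-1)(c-\lambda)+N(1-c/\lambda)\le c(A-1)+1.$$

No trade gives her only $cA$. Backward traders are symmetric, so the reports form a Nash equilibrium. The regrets sum to $2(m-1)(1-1/A)$, and Theorem 7.1 is tight up to its constant.

**A cycle.** Let trader $j$ own one unit of good $j$ and want only good $j+1$, modulo $m$. At the prices $q_j=\lambda^j$ with $\lambda\to\infty$, trader $m$ is left with almost all the goods. By symmetry every markup is $m-1$. The markups sum to $m(m-1)$, so Theorem 4.2 is tight within a factor of two.

**Complements.** Take two goods and $2N$ traders with utility $\min(x_1,x_2)$. Half of them own a unit of good 1 and half own a unit of good 2. Add one forward and one backward trader, each with endowment $1/12$. The excess demands of the $2N$ traders cancel at all prices. So the only equilibrium has equal prices, and it gives each of them utility $1/2$.

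At prices $(2,1)$, one of these traders who owns good 1 can attain the bundle $(17/24,\,7/12)$. By symmetry each of the $2N$ traders can multiply her utility by $7/6$, for every $N$. Hence no bound independent of $n$ holds for general concave utilities.

## 9. Conclusions

We showed that at an equilibrium with positive prices, gross substitutability bounds total market power in terms of the number of goods alone. For linear, homothetic and separable traders, the markup of each trader is controlled by her share of an electrical network, and the shares sum to at most $m-1$. For general gross substitutes demands our bound on the number of traders with markup at least $\eta$ is $O(m^2/\eta)$. We do not know whether it can be improved to $O(m/\eta)$ for $\eta\le1$.
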